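# The Least Squares Representer Estimator for Hawkes Processes Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A representer theorem replaces an unknown function by a short list of coefficients. Kim and Iwata (2025) proved one for the penalized least squares estimator of the triggering kernels of a linear Hawkes process. Its dual coefficients all equal one, but its basis functions are defined implicitly by Fredholm equations. We show that these equations carry an intrinsic cost. With the Gaussian kernel, two event types, and inputs written in binary, evaluating the estimator at one lag to within 0.01 is PSPACE-complete. Moreover, the estimator has a polynomial-size, efficiently evaluable representation of any kind if and only if PSPACE ⊆ P/poly. The penalized likelihood estimator has one unconditionally. The cost is governed by the ratio of support window to bandwidth: polynomial dependence on this ratio suffices, and under the Strong Exponential Time Hypothesis no power below one does. The proof constructs sparse Toeplitz systems, with controlled inverses, whose solutions display the truth table of any PSPACE language.

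## 1 Introduction

Kernel methods optimize over a reproducing kernel Hilbert space (RKHS), which is usually infinite-dimensional. They are practical because of the representer theorem (Schölkopf et al., 2001). In kernel ridge regression, for example, one coefficient per observation describes the exact solution, however narrow the kernel and however weak the penalty.

Point process losses contain an integral of the intensity, so the classical argument need not apply. Flaxman et al. (2017) handled this for Poisson processes by absorbing the integral into a transformed kernel. For Hawkes processes, Bonnet and Sangnier (2024) obtained finite expansions after discretizing or bounding the least squares contrast.

Kim and Iwata (2025) then treated the exact contrast. Their estimator is a sum of *equivalent kernels* with unit coefficients, so no dual problem remains. They compute the equivalent kernels by replacing the RKHS kernel with a finite-rank approximation. It is natural to ask whether this last approximation can be removed, leaving an explicit formula whose size is controlled by the data.

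In this paper, we show that it cannot, unless PSPACE has polynomial-size circuits. Squaring the intensity couples the values of a triggering kernel at lags that differ by an inter-event time. A few events therefore define a very large Toeplitz system, and we show that this system can carry out any polynomial-space computation. The hard data sets contain just one event of the target type.

## 2 Main Results

### 2.1 Preliminary: The Estimator and Its Evaluation

Let $\mathcal N_1,\dots,\mathcal N_U\subset[0,T]$ be disjoint sets of event times, with $N$ events in total. Given a support window $A$ and functions $g=(g_1,\dots,g_U)$, write

$$Xg(t)=\sum_{j=1}^U\sum_{t'\in\mathcal N_j}g_j(t-t')\,\mathbf 1_{0<t-t'\le A}.$$

Let $\mathcal H$ be the RKHS of $k(s,s')=\kappa(\beta(s-s'))$, where $\kappa(s)=e^{-s^2}$ unless stated otherwise. The problem of Kim and Iwata separates over the target type $i$. The baseline $\hat\mu_i$ and the triggering kernels $(\hat g_{ij})_j$ minimize

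$$\int_0^T(\mu+Xg(t))^2dt-2\sum_{t\in\mathcal N_i}(\mu+Xg(t))+\frac1\gamma\|g\|_{\mathcal H}^2 \tag{1}$$

over $\mu\in\mathbb R$ and $g\in\mathcal H^U$, where $\|g\|_{\mathcal H}^2=\sum_j\|g_j\|_{\mathcal H}^2$. We define $\mathcal H$ on $\mathbb R$. Any domain containing $[0,A]$ gives the same estimator on $[0,A]$, by minimum-norm extension. Their representer theorem states that

$$\hat g_{ij}(s)=\sum_{t\in\mathcal N_i}h_j(s,t)-\hat\mu_i\int_0^Th_j(s,t)\,dt,$$

where the equivalent kernels $h_j$ solve a system of Fredholm equations.

An *instance* consists of the $U$ lists of event times and the numbers $T,A,\beta,\gamma$, all rational and written in binary. The problem **Eval** takes an instance, a pair $(i,j)$, a rational $s\in[0,A]$, and an integer $b$ in unary. It asks for $\hat g_{ij}(s)$ to within $2^{-b}$. We write $\ell$ for the input length.

We say that a **compact representer theorem** holds if every instance has a bit string of polynomial length from which one fixed polynomial-time algorithm, given any $(i,j,s)$, computes $\hat g_{ij}(s)$ to within $0.01$. The string could describe kernel sections, Fourier features, splines, or a neural network. No limit is placed on the time spent finding it.

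### 2.2 A Hardness Theorem for Linear Hawkes Processes

We identify $\xi\in\{0,1\}^n$ with an integer in $[0,2^n)$.

**Theorem 1.** *For the Gaussian kernel, the following hold.*

*(a) For every language $\mathcal L\in\mathrm{PSPACE}$, one can construct from $n$, in time $\mathrm{poly}(n)$, a single instance with $U=2$, $A=1$, $T=3$ that encodes all of $\mathcal L\cap\{0,1\}^n$. Membership of any $\xi\in\{0,1\}^n$ is decidable in polynomial time from polynomially many values of $\hat g_{21}$, each known to within $0.01$.*

*(b) Eval is PSPACE-complete under polynomial-time Turing reductions.*

*(c) A compact representer theorem holds if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* (a) Propositions 2 and 3 below give an instance and explicit weighted sums $[\hat g_{21}]_x$ of polynomially many values of $\hat g_{21}$. The weights are positive and total at most 2, and

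$$\Bigl|\,[\hat g_{21}]_{D-1-\xi}-[\hat g_{21}]_{D-2-\xi}-\hat\mu_2\,\theta\,\mathbf 1_{\xi\in\mathcal L}\Bigr|\le0.02,\qquad \hat\mu_2\theta\ge\tfrac16 .$$

Errors of $0.01$ in the values add at most $0.04$. Since $0.06<1/12$, comparing the difference with $1/12$ decides membership.

(b) Hardness follows from (a). Proposition 5 gives a polynomial-space algorithm.

(c) If a compact representer theorem holds, the string for the instance in (a) is polynomial advice for $\mathcal L$. Conversely, suppose $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Then Eval has polynomial-size circuits. Appendix D shows that $\|\hat g_{ij}\|_{\mathcal H}\le2\gamma N^2$, so $\hat g_{ij}$ is Lipschitz with constant $O(\beta\gamma N^2)$. Hence $s$ may be rounded to polynomially many bits, and the instance together with one circuit is the required string. ∎

### 2.3 Construction of Hard Event Sequences

For a Laurent polynomial $\phi=\sum_a\phi_az^a$, let $B_\phi=(\phi_{r-x})_{0\le r,x<D}$ be its $D\times D$ Toeplitz matrix. Call $(\phi,D,K)$ *admissible* if:

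- the coefficients $\phi_a$ are non-negative integers and vanish for $|a|\ge D$;
- $B_\phi$ is invertible, and $K\ge1$ is an integer with $\|B_\phi^{-1}\|_2\le K$.

For an admissible triple, put $u=B_\phi^{-1}(1,\dots,1)^\top$. The next proposition is the core of the paper. It is proved in Appendix A.

**Proposition 2.** *Let $\mathcal L\in\mathrm{PSPACE}$. In time $\mathrm{poly}(n)$ one can construct an admissible triple, with exponents written in binary, such that $\phi(1)\le\mathrm{poly}(n)$, $D>2^n$, and*

$$u_{D-2-\xi}-u_{D-1-\xi}=\theta\,\mathbf 1_{\xi\in\mathcal L}\qquad(0\le\xi<2^n)$$

*for some $\theta\ge1/2$ independent of $\xi$.*

We turn any admissible triple into data with $U=2$, $A=1$ and $T=3$. Place one type-2 event at time 1. For each $a$, place $\phi_a$ type-1 events at distinct times in $[2+a/D,\,2+a/D+\delta]$, where $\delta<1/D$ is chosen below. Thus $N=1+\phi(1)$.

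No event precedes time 1, so for $i=2$ the objective (1) equals

$$\mu^2-2\mu+\|\mu+Xg\|_{L^2(1,3)}^2+\gamma^{-1}\|g\|_{\mathcal H}^2 .$$

Let $v$ minimize $\|1+Xv\|_{L^2(1,3)}^2+\gamma^{-1}\|v\|_{\mathcal H}^2$, and let $c$ be the minimum. Comparison with zero gives $c\le2$. By homogeneity,

$$\hat\mu_2=\frac1{1+c}\in[\tfrac13,1],\qquad \hat g_{2j}=\hat\mu_2v_j,\qquad \|1+Xv\|_2\le\sqrt c,\qquad\|v\|_{\mathcal H}\le\sqrt{\gamma c}. \tag{2}$$

Let $X_0:L^2(0,1)^2\to L^2(1,3)$ be the operator $X$ with $\delta=0$, counting events with multiplicity. Divide the lag and time axes into cells of length $1/D$. Then $X_0$ preserves the position within a cell, and it acts on cell indices by the matrix

$$\Gamma=\begin{pmatrix}B'&I\\B_\phi&0\end{pmatrix},\qquad B'=(\phi_{r-D-x})_{0\le r,x<D}.$$

The block rows correspond to the time intervals $(1,2)$ and $(2,3)$. Since $\|B'\|_2\le N-1$, block inversion gives

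$$\|X_0\|\le N,\qquad\|X_0^{-1}\|=\|\Gamma^{-1}\|_2\le2NK. \tag{3}$$

Put $g^*=-X_0^{-1}1$. Both components of $g^*$ are constant on cells, and $g_1^*=-u_x$ on cell $x$.

For Lipschitz $\kappa$ with $\kappa(0)=1$, every $f\in\mathcal H$ satisfies

$$|f(s)|\le\|f\|_{\mathcal H},\qquad|f(s)-f(s')|\le C\sqrt{\beta|s-s'|}\,\|f\|_{\mathcal H}. \tag{4}$$

For $\beta\ge1$, shifting $f\mathbf 1_{(0,1]}$ by at most $\delta$ therefore changes it by $O(\sqrt{\beta\delta})\|f\|_{\mathcal H}$ in $L^2$. We can thus choose $\delta$, and event times of $O(\log(DN\beta\gamma))$ bits, so that

$$\|(X-X_0)g\|_2\le\gamma^{-1}\|g\|_{\mathcal H}\qquad(g\in\mathcal H^2). \tag{5}$$

The estimator now reproduces $u$, as Appendix B proves.

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. Given an admissible triple, let $R\ge2$ be an integer with $R^2\ge C_0\log(DNK)$. Set $\beta=2DR$, $\gamma=2^{R^2}$, $s_x=(x+\frac12)/D$, and*

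$$[f]_x=\frac1{R\sqrt\pi}\sum_{|j|\le R^2}e^{-j^2/R^2}f\Bigl(s_x+\frac j{\beta R}\Bigr).$$

*Then $\bigl|[\hat g_{21}]_x+\hat\mu_2u_x\bigr|\le0.01$ for $0\le x<D$.*

The nodes of $[f]_x$ lie in the closure of cell $x$, and its weights total at most $1+1/(R\sqrt\pi)\le2$.

Changing the kernel does not remove the obstruction. The following result, proved in Appendix C, covers the Laplace kernel and all smoother Matérn kernels.

**Proposition 4.** *Let $\kappa$ be positive definite and Lipschitz, with $\kappa(0)=1$, $\int(1+|s|)|\kappa(s)|\,ds<\infty$ and $\int\kappa>0$. Then Theorem 1(a) holds with a bounded-error randomized decision procedure that uses two values of $\hat g_{21}$. Consequently, no compact representer theorem holds for $\kappa$ unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

### 2.4 Complexity Analysis

The algorithm of Kim and Iwata is polynomial in the number of features, which the user chooses. For the exact Gaussian estimator, the governing parameter is $\beta A$, the number of bandwidths in the support window. The next two propositions are proved in Appendices D and E.

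**Proposition 5.** *Eval can be solved in time $\mathrm{poly}(\ell,\beta A)$. It can also be solved in space $\mathrm{poly}(\ell)$.*

**Proposition 6.** *Assume the Strong Exponential Time Hypothesis (SETH). There are no constants $p$ and $\varepsilon\in(0,1)$ such that Eval can be solved in time $O(\ell^p(1+\beta A)^{1-\varepsilon})$, even for $U=2$, $A=1$, $T=3$ and $b=7$.*

## 3 Related Work

Hansen (2010) proved a finite representer theorem for the penalized likelihood of linear point process models in Sobolev spaces. Bonnet and Sangnier (2024) gave the corresponding expansion for general RKHSs. They also noted that the usual argument does not apply directly to the integrated squared intensity. Kim and Iwata (2025) bypassed this difficulty through equivalent kernels. We know of no earlier result that excludes a compact representation of their estimator.

Lower bounds for classical kernel methods, such as the near-quadratic bounds of Backurs et al. (2017), concern problems solvable in polynomial time. PSPACE-hardness is known for differential equations whose coefficients are arbitrary polynomial-time computable functions (Kawamura, 2010). In our setting the computation must be encoded in a short list of event times.

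Proposition 2 belongs to the study of succinct problems, which includes NP-hardness for sparse polynomials (Plaisted, 1984) and PSPACE-hardness for compressed matrices (Lohrey and Schmidt-Schauß, 2014). The closest results concern bounded counters. Fearnley and Jurdziński (2013) proved that reachability with one bounded counter is PSPACE-complete, and a recent preprint (arXiv:2612.41091) shows that one control state suffices.

The one-state result implies that testing an entry of a sparse Toeplitz inverse for exact vanishing is PSPACE-hard: subtract the adjacency matrix from a large multiple of the identity. However, such an entry decays exponentially with path length and can be doubly exponentially small. A penalty specified by polynomially many bits can obscure it. Proposition 2 instead gives a constant gap together with a singly exponential bound on the inverse. It also has the non-negative coefficients and constant right-hand side that our reduction requires. Its proof uses neither reachability theorem.

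Several ideas in the proof are borrowed. Path doubling is due to Savitch (1970), and its expression through products and summations is in the spirit of Poizat (2008). Fearnley and Jurdziński organize a computation in the digits of one bounded integer, as we do. Converting a finite convolution equation into a $2\times2$ Wiener–Hopf factorization is classical (see Böttcher et al., 2002).

## 4 Examples

### 4.1 Three-event Scenario

For expansions in Gaussian kernel sections, no complexity assumption is needed. Take $\phi=1+z$ and $K=D\ge3$. The data are three events, at times $1$, $2$ and $2+1/D$, and $u=(1,0,1,0,\dots)^\top$. Use the smallest $R$ allowed in Proposition 3.

Suppose that $f=\sum_{m=1}^M\alpha_mk(\cdot,r_m)$ is within $0.01$ of $\hat g_{21}$ on $[0,1]$, with arbitrary real centers $r_m$. Then $[f]_x\le-0.3$ for even $x$ and $[f]_x\ge-0.03$ for odd $x$. Hence $f'$ has at least $D-2$ zeros.

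On the other hand, $e^{\beta^2s^2}f'(s)$ is a non-zero sum of $M$ real exponentials with affine coefficients. By Rolle's theorem it has at most $2M-1$ zeros. Therefore

$$M\ge(D-1)/2=\Omega\bigl(\beta/\sqrt{\log\beta}\bigr).$$

No function of the number of events bounds the number of kernel sections.

### 4.2 Likelihood Scenario

Suppose $\mathcal N_i\neq\emptyset$, and replace the contrast in (1) by the negative log-likelihood

$$\int_0^T(\mu+Xg)\,dt-\sum_{t\in\mathcal N_i}\log(\mu+Xg(t)).$$

Let $q_t$ and $q$ represent the functionals $g\mapsto Xg(t)$ and $g\mapsto\int_0^TXg$. They are explicit sums of Gaussians and error functions. As in Hansen (2010) and Bonnet and Sangnier (2024), stationarity gives

$$\hat g=\frac\gamma2\Bigl(\sum_{t\in\mathcal N_i}\alpha_tq_t-q\Bigr),\qquad\alpha_t=\frac1{\hat\mu+X\hat g(t)}>0,\qquad\sum_{t\in\mathcal N_i}\alpha_t=T.$$

Rounding the $\alpha_t$ to polynomially many bits gives a compact representer theorem for all $\beta$ and $\gamma$. Thus the obstruction in Theorem 1 comes from the least squares contrast.

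## 5 Conclusion

Unit dual coefficients do not make the least squares estimator easy to compute in general. Evaluating it is PSPACE-complete for two event types, and it has a compact representation exactly when PSPACE has polynomial-size circuits.

*Limitations:* These are worst-case results about absolute error, and the estimator takes large values on the hard instances. Theorem 1 uses exponentially large $\beta$ and $\gamma$ and finely spaced events. By Proposition 5, a superpolynomial $\beta A$ is necessary for such a theorem unless $\mathrm P=\mathrm{PSPACE}$. Our results are therefore consistent with the fast running times that Kim and Iwata observed for $\beta A\le7.5$. We do not settle the case $U=1$ or the optimal exponent of $\beta A$.

## References

- A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *SODA*, 2019.
- A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. arXiv:1704.02958, 2017.
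- A. Bonnet, M. Sangnier. Nonparametric estimation of Hawkes processes with RKHSs. arXiv:2411.00621, 2024.
- A. Borodin, S. Cook, N. Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Information and Control*, 1983.
- A. Böttcher, Yu. Karlovich, I. Spitkovsky. *Convolution Operators and Factorization of Almost Periodic Matrix Functions*. Birkhäuser, 2002.
- J. Fearnley, M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. arXiv:1302.3109, 2013.
- S. Flaxman, Y. W. Teh, D. Sejdinovic. Poisson intensity estimation with reproducing kernels. *AISTATS*, 2017.
- N. R. Hansen. Penalized maximum likelihood estimation for generalized linear point processes. arXiv:1003.0848, 2010.
- A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Computational Complexity*, 2010.
- H. Kim, T. Iwata. A representer theorem for Hawkes processes via penalized least squares minimization. arXiv:2510.08916, 2025.
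- M. Lohrey, M. Schmidt-Schauß. Processing succinct matrices and vectors. arXiv:1402.3452, 2014.
- D. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science*, 1984.
- B. Poizat. À la recherche de la définition de la complexité d'espace pour le calcul des polynômes à la manière de Valiant. *Journal of Symbolic Logic*, 2008.
- *Reachability with One Bounded Counter is PSPACE-Complete with One State*. arXiv:2612.41091.
- W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 1970.
- B. Schölkopf, R. Herbrich, A. Smola. A generalized representer theorem. *COLT*, 2001.

## A Proof of Proposition 2

For a Laurent polynomial $F$ and a set $Y$ of variables, $\mathrm{CT}_YF$ denotes the sum of the terms of $F$ that are free of every variable in $Y$. The norm $\|F\|_1$ is the sum of the absolute values of the coefficients. A quantity is *exponentially bounded* if it is at most $2^{\mathrm{poly}(n)}$, for a polynomial depending only on $\mathcal L$.

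### A.1 Computation by Repeated Squaring

**Lemma 7.** *In time $\mathrm{poly}(n)$ one can construct disjoint sets of variables $Y_1,\dots,Y_m$, with $m\ge1$, and a sum $F_0$ of polynomially many Laurent monomials with coefficient one, in these variables and one more variable $w$, such that the following holds. The polynomials*

$$F_l=\tfrac12\,\mathrm{CT}_{Y_l}F_{l-1}^2\qquad(1\le l\le m)$$

*have non-negative coefficients and exponentially bounded norms and exponents, and*

$$F_m=\sum_{\xi\in\mathcal L\cap\{0,1\}^n}w^{-1-\xi}.$$

*Proof.* **A path identity.** Consider a directed graph with layers $0,\dots,2^r$, in which every edge goes from one layer to the next. Label the vertices by distinct positive integers. Give the edges Laurent polynomial weights, and let $\omega(\pi)$ be the product of the weights on a path $\pi$.

Take fresh variables $y_1,\dots,y_r$. If the layer of vertex $a$ is an odd multiple of $2^{l-1}$, with $1\le l\le r$, put $\tau(a)=y_l^{\,a}$. On layers $0$ and $2^r$, put $\tau(a)=1$. Define

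$$W_l=\sum_\pi\omega(\pi)\,\frac{\tau(\text{end of }\pi)}{\tau(\text{start of }\pi)},$$

where $\pi$ ranges over paths from a layer $j2^l$ to layer $(j+1)2^l$, for all $j$.

Each path counted by $W_{l-1}$ has exactly one endpoint $a$ tagged with $y_l$. The exponent of $y_l$ is $a$ if the path ends there and $-a$ if it starts there. A product of two such terms is therefore free of $y_l$ exactly when the paths join at that endpoint. Each joined path arises from two ordered pairs, so

$$W_l=\tfrac12\,\mathrm{CT}_{y_l}W_{l-1}^2. \tag{A1}$$

Moreover, $W_r$ is the total weight of the paths from the first layer to the last.

**The configuration graph.** Take a deterministic polynomial-space machine deciding $\mathcal L$. Encode its configurations, including the input, by $r=\mathrm{poly}(n)$ bits. Let the successor map fix halting configurations and invalid codes. Every run halts within $2^r$ steps.

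Use vertices $(t,\alpha)$ with labels $1+\alpha+2^rt$, and edges $(t,\alpha)\to(t+1,\mathrm{next}(\alpha))$. Keep an edge out of layer 0 only if $\alpha$ is the initial configuration of some $\xi\in\{0,1\}^n$, and give it weight $w^{-1-\xi}$. Keep an edge into the last layer only if it ends in an accepting configuration. All edges not leaving layer 0 have weight one.

Then $W_r$ is the required final polynomial. Every vertex has out-degree at most one, so $\|W_l\|_1\le4^r$. It remains to generate $W_0$, which has exponentially many terms, from a sparse polynomial.

**Generating $W_0$.** Build a polynomial-size Boolean circuit, of fan-in at most two, with input $(t,\alpha)$. One output says whether the edge is kept. The others give the binary digits of the positive and negative parts of each exponent in its monomial.

Introduce a variable $\eta_e$ for each wire $e$. To each input node and gate, associate the polynomial

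$$\varphi=\sum\ \prod_{e\text{ outgoing}}\eta_e^{\,b_e}\prod_{e\text{ incoming}}\eta_e^{-b_e},$$

where the sum runs over the at most four settings of that node's input bits, and $b_e$ is the resulting bit on wire $e$. To the output wire $e$ that says the edge is kept, associate $\eta_e^{-1}$. To an output wire carrying digit $j$ of the positive or negative part of the exponent of a variable $y$, associate $1+\eta_e^{-1}y^{\pm2^j}$. Taking the constant term in the wire variables forces the two ends of every wire to agree. Hence $W_0=\mathrm{CT}_\eta\prod\varphi$, where the product runs over all the associated polynomials.

Pad this product with ones to $2^{r'}=\mathrm{poly}(n)$ factors, with $r'\ge1$. Apply (A1), with fresh variables $y_l'$, to a single path whose edge weights are these factors. This gives polynomials $W_l'$ such that $W'_0$ is a sum of at most $4\cdot2^{r'}$ monomials, $W'_{r'}=\prod\varphi$, and $\|W'_l\|_1\le2^{r'}4^{2^{r'}}$.

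Take $F_0=W_0'$ and the sets

$$\{y'_1\},\dots,\{y'_{r'-1}\},\ \{y'_{r'}\}\cup\{\eta_e\}_e,\ \{y_1\},\dots,\{y_r\}.$$

The sequence $(F_l)$ is then $W'_0,\dots,W'_{r'-1},W_0,\dots,W_r$. Exponents at most double at each step, so they are exponentially bounded. ∎

### A.2 From Squaring to a Toeplitz System

Add variables $y_0,z_0,\dots,z_m$. Put

$$Y_0=\{y_0\},\qquad F_{-1}=-1,\qquad p_0=F_0+y_0^{-1},\qquad p_l=\tfrac12\quad(l\ge1).$$

Then $F_l=\mathrm{CT}_{Y_l}(p_lF_{l-1}^2)$ for $0\le l\le m$. Define

$$Z=z_0\cdots z_m,\qquad\sigma=1+\sum_{l=0}^m\frac{p_lz_l}{z_0\cdots z_{l-1}} .$$

Order the variables as $z_0,Y_0,z_1,Y_1,\dots,z_m,Y_m,w$, with any order inside each set. Call a monomial *positive* or *negative* according to the sign of its first non-zero exponent.

**Step 1: a factorization.** Write

$$E(f)=\begin{pmatrix}1&0\\f&1\end{pmatrix},\qquad\Delta(z)=\begin{pmatrix}z&0\\0&1\end{pmatrix},\qquad Q(p,z)=\begin{pmatrix}z&-pz^2\\0&1\end{pmatrix}.$$

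Direct multiplication gives

$$Q(p,z)E(f)\Delta(z)^{-1}=E\Bigl(\frac fz+pf^2\Bigr)H,\qquad H=\begin{pmatrix}1-pfz&-pz^2\\p^2f^3z&1+pfz+p^2f^2z^2\end{pmatrix}. \tag{A2}$$

Here $\det H=1$, and $H-I$ is divisible by $z$.

Let $Q_l=Q(p_l,z_l)$. For $-1\le l\le m$, set

$$S_l=Q_m\cdots Q_{l+1},\qquad\Delta_l=\Delta(z_{l+1}\cdots z_m),\qquad G_l=S_lE(F_l)\Delta_l^{-1}.$$

Split $p_lF_{l-1}^2=q_l^-+F_l+q_l^+$, where $q_l^-$ and $q_l^+$ collect the negative and positive monomials that involve $Y_l$. Put $\rho_l=F_{l-1}/z_l+q_l^-$. Applying (A2) with $(p,f,z)=(p_l,F_{l-1},z_l)$ gives

$$G_{l-1}=L_lG_lV_l,\qquad L_l=S_lE(\rho_l)S_l^{-1},\qquad V_l=\Delta_lE(q_l^+)H_l\Delta_l^{-1}.$$

For $l\ge0$, the matrices $S_l$ and $\Delta_l$ involve only variables after $Y_l$. The polynomials $p_l$ and $F_{l-1}$ involve only variables after $z_l$. Thus every monomial of $V_l-I$ is positive. Every monomial of $L_l-I$ is negative, with first variable in $\{z_l\}\cup Y_l$.

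At the two ends of the recursion, $G_m=E(F_m)$ and

$$S_{-1}=\begin{pmatrix}Z&Z(1-\sigma)\\0&1\end{pmatrix},\qquad G_{-1}=\begin{pmatrix}\sigma&Z(1-\sigma)\\-Z^{-1}&1\end{pmatrix}.$$

Consequently,

$$G:=\begin{pmatrix}\sigma&Z\\-Z^{-1}&0\end{pmatrix}=G^-G^+,\qquad G^-=L_0\cdots L_mE(F_m),\qquad G^+=V_m\cdots V_0\begin{pmatrix}1&Z\\0&1\end{pmatrix}. \tag{A3}$$

Both factors have determinant one. Each is a product of polynomially many matrices whose entries have exponentially bounded norms and exponents. The entries of $G^\pm$ therefore obey bounds of the same kind.

**Step 2: one variable.** Fix an exponentially bounded integer $\Lambda\ge2^n$ that bounds the absolute exponents in $G^\pm$, $Z$ and $\sigma Z^{\pm1}$. Number the variables backwards, starting with $w$ as number 0. Replace variable $j$ by $z^{\Theta^j}$, where $\Theta=4\Lambda+1$.

In any of these monomials, the variables numbered below $j$ contribute at most $\Theta^j/4$ in absolute value to the degree. The substitution therefore preserves signs. It follows that $G^+$ and its inverse are polynomial in $z$, while $G^-$ and its inverse are polynomial in $z^{-1}$. Moreover,

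$$G^-=E(F_m)+(\text{terms of degree less than }-2^n). \tag{A4}$$

The monomial $Z$ becomes $z^D$, where $D>2^n$ is exponentially bounded. Every monomial of $\sigma Z$ is positive. Since $m\ge1$, every monomial of $\sigma/Z$ is negative. Hence the exponents of $\sigma$ now lie in $(-D,D)$.

**Step 3: the inverse.** Identify vectors of length $D$ with polynomials of degree below $D$. Suppose $B_\sigma\tilde u=f$, and let $-z^Dh$ be the part of $\sigma\tilde u$ of degree at least $D$. Then

$$G\binom{\tilde u}h=\binom{\sigma\tilde u+z^Dh}{-z^{-D}\tilde u}=\binom f0+\nu, \tag{A5}$$

where $\nu$ contains only negative powers of $z$. By (A3), $G^+(\tilde u,h)^\top$ is the part of $(G^-)^{-1}(f,0)^\top$ of non-negative degree. The inverses of $G^\pm$ are their adjugates, so

$$\|\tilde u\|_1\le\|G^+\|_1\|G^-\|_1\|f\|_1,$$

where the matrix norms sum over entries. Thus $B_\sigma$ is injective, hence invertible, and $\|B_\sigma^{-1}\|_2\le\sqrt D\,\|G^+\|_1\|G^-\|_1$ is exponentially bounded.

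**Step 4: the differences.** Take $f=1+z+\dots+z^{D-1}$. By (A5),

$$\zeta:=G\binom{(1-z)\tilde u}{(1-z)h+1}=\binom10+(1-z)\nu .$$

This vector contains no positive powers of $z$, and $\zeta(1)=(1,0)^\top$. By (A3), $(G^-)^{-1}\zeta$ is polynomial in both $z$ and $z^{-1}$, so it is constant. Therefore $\zeta(z)=G^-(z)G^-(1)^{-1}(1,0)^\top$.

Let $(\chi_1,\chi_2)$ be the bottom row of $G^-$. The second component of this identity reads

$$-z^{-D}(1-z)\tilde u(z)=\chi_2(1)\chi_1(z)-\chi_1(1)\chi_2(z).$$

Comparing coefficients of $z^{-1-\xi}$ and using (A4), we obtain

$$\tilde u_{D-2-\xi}-\tilde u_{D-1-\xi}=\chi_2(1)\,\mathbf 1_{\xi\in\mathcal L}.$$

**Step 5: the gap.** Set all variables to one. Then $\rho_0=-z_0^{-1}+y_0^{-1}=0$, and $\rho_l\ge0$ for $l\ge1$. For $l\ge1$ we also have

$$S_{l-1}^{-1}S_l=Q_l^{-1}=\begin{pmatrix}1&1/2\\0&1\end{pmatrix}.$$

The bottom row of $S_0$ is $(0,1)$, and $S_m=I$. Hence $\chi_2(1)$ is the lower right entry of

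$$E(\rho_0)Q_1^{-1}E(\rho_1)\cdots Q_m^{-1}E(\rho_m)E(F_m).$$

All these matrices are non-negative with unit diagonal, so $\chi_2(1)\ge1$.

Finally, take $\phi=2\sigma$. Its coefficients are non-negative integers, and $\phi(1)=4+2\|F_0\|_1+m\le\mathrm{poly}(n)$. We have $u=\tilde u/2$, so $\theta=\chi_2(1)/2\ge1/2$. Only $F_0$, $\sigma$, $D$ and the bounds $\Lambda,K$ need to be computed, which takes polynomial time. ∎

## B Proof of Proposition 3

Let $\psi_x=\beta\pi^{-1/2}k(\cdot,s_x)$, and let $\tilde\psi_x$ be its restriction to cell $x$. The cell has half-width $R/\beta$, and $e^{-R^2}\le1/\gamma$. Therefore

$$\|\psi_x\|_{\mathcal H}\le\beta,\qquad\|\tilde\psi_x\|_2\le\sqrt\beta,\qquad\|\psi_x-\tilde\psi_x\|_2\le\sqrt\beta/\gamma .$$

**A test function.** Fix $x$, and let $e_x\in\mathbb R^{2D}$ select cell $x$ of the first component. Put $\alpha=(\Gamma^\top\Gamma)^{-1}e_x$. By (3), $\|\alpha\|_1\le4\sqrt{2D}\,N^2K^2$. For $j=1,2$, define

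$$\Psi_j=\sum_y\alpha_{jy}\psi_y,\qquad\tilde\Psi_j=\sum_y\alpha_{jy}\tilde\psi_y.$$

Then $X_0^*X_0\tilde\Psi=(\tilde\psi_x,0)$. Optimality of $v$ gives $\langle1+Xv,X\Psi\rangle=-\gamma^{-1}\langle v,\Psi\rangle_{\mathcal H}$. It follows that

$$\begin{aligned}\langle v_1-g_1^*,\tilde\psi_x\rangle&=\langle1+X_0v,X_0\tilde\Psi\rangle\\&=\langle(X_0-X)v,X_0\tilde\Psi\rangle+\langle1+Xv,\;X_0(\tilde\Psi-\Psi)+(X_0-X)\Psi\rangle-\gamma^{-1}\langle v,\Psi\rangle_{\mathcal H}.\end{aligned}$$

By (2), (3) and (5), each term is $O(N\beta\|\alpha\|_1\gamma^{-1/2})$. Also $\langle g_1^*,\tilde\psi_x\rangle=-u_x(1+O(1/\gamma))$ and $|u_x|\le K\sqrt D$. Hence

$$\bigl|\langle v_1,\tilde\psi_x\rangle+u_x\bigr|=O\bigl(R(DNK)^3\gamma^{-1/2}\bigr). \tag{B1}$$

**Quadrature.** Translate and rescale so that $s_x=0$ and $\beta=1$. Consider the functional

$$\mathcal E(f)=\frac1{R\sqrt\pi}\sum_{j\in\mathbb Z}e^{-j^2/R^2}f(j/R)-\frac1{\sqrt\pi}\int e^{-s^2}f(s)\,ds .$$

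We have $e^{-s^2}=\mathbb E\,e^{\mathrm i\omega s}$ for a centered normal variable $\omega$ of variance 2. The squared norm of $\mathcal E$ on $\mathcal H$ is therefore $\mathbb E|\mathcal E(e^{\mathrm i\omega\cdot})|^2$. Poisson summation gives

$$\mathcal E(e^{\mathrm i\omega\cdot})=\sum_{j\ne0}e^{-(\omega-2\pi jR)^2/4}.$$

This is $O(1)$ for all $\omega$, and it is $O(e^{-\pi^2R^2/4})$ when $|\omega|\le\pi R$. Moreover, $\mathbb P(|\omega|>\pi R)\le2e^{-\pi^2R^2/4}$. Thus $\|\mathcal E\|=O(e^{-\pi^2R^2/8})=O(1/\gamma)$.

Truncating the sum to $|j|\le R^2$ and the integral to $|s|\le R$ costs $O(\|f\|_{\mathcal H}/\gamma)$. By (2),

$$\bigl|[v_1]_x-\langle v_1,\tilde\psi_x\rangle\bigr|=O(\gamma^{-1/2}).$$

Together with (B1), this gives $|[v_1]_x+u_x|=O(R(DNK)^32^{-R^2/2})$, which is at most $0.01$ when $C_0$ is large. Multiplying by $\hat\mu_2\le1$ proves the claim. ∎

## C Proof of Proposition 4

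Use the triple of Proposition 2 and take $\gamma=\beta^3$, with $\beta\ge1$ chosen below. Constants may depend on $\kappa$. Extend $g^*$ by zero and put

$$v^\circ=\frac\beta{\int\kappa}\int_0^1k(\cdot,s)\,g^*(s)\,ds .$$

By (3), $\|g^*\|_2=O(NK)$, so $\|v^\circ\|_{\mathcal H}=O(\beta NK)$. Since $g^*$ is constant on cells, $\|g^*(\cdot-t)-g^*\|_2\le2\sqrt{D|t|}\,\|g^*\|_2$ for all $t$. Minkowski's inequality then gives $\|v^\circ-g^*\|_2=O(NK\sqrt{D/\beta})$.

Using $v^\circ$ as a competitor for $v$, together with (3) and (5), we get $\sqrt c=O(N^2K\sqrt{D/\beta})$. Hence, by (2), (3) and (5),

$$\|v-g^*\|_2\le2NK\,\|1+X_0v\|_2\le4NK\sqrt c=O\bigl(N^3K^2\sqrt{D/\beta}\bigr).$$

Take $\beta$ to be a large constant multiple of $(DNK)^6$, so that this is at most $10^{-3}/\sqrt D$. For $s$ uniform in cell $x$, Markov's inequality gives $|\hat g_{21}(s)+\hat\mu_2u_x|\le0.01$ with probability at least $0.99$. By (2) and (4), rounding $s$ to polynomially many bits adds an error of at most $0.01$. The evaluation error adds another $0.01$.

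One sample in each of two adjacent cells therefore gives the difference $\hat\mu_2\theta\mathbf 1_{\xi\in\mathcal L}$ to within $0.06$, with probability at least $0.98$. The threshold $1/12$ decides membership. The last assertion follows from $\mathrm{BPP/poly}=\mathrm{P/poly}$. ∎

## D Proof of Proposition 5

Let $\bar Xg$ be $Xg$ minus its mean over $[0,T]$. Eliminating $\mu$ from (1) leaves, up to a constant,

$$\|\bar Xg\|_2^2-2\nu(g)+\gamma^{-1}\|g\|^2_{\mathcal H},\qquad\nu(g)=\sum_{t\in\mathcal N_i}\bar Xg(t).$$

Here $\nu$ is a signed measure on $U$ copies of $[0,A]$, with total variation at most $2N^2$. Let $\mathcal K$ be the integral operator with kernel $k$, acting on each copy. The minimizer satisfies

$$(I+\gamma\mathcal K\bar X^*\bar X)\hat g=\gamma\mathcal K\nu. \tag{D1}$$

Taking the RKHS inner product with $\hat g$ gives $\|\hat g\|_{\mathcal H}^2\le\gamma\nu(\hat g)$. Hence $\|\hat g\|_\infty\le\|\hat g\|_{\mathcal H}\le2\gamma N^2$.

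We have $\|\bar Xg\|_2\le N\sqrt A\|g\|_\infty$, and dually $\|\bar X^*f\|_1\le N\sqrt A\|f\|_2$. Also $|k|\le1$ and $\bar X\mathcal K\bar X^*\succeq0$. The operator in (D1) therefore has the inverse

$$I-\gamma\mathcal K\bar X^*(I+\gamma\bar X\mathcal K\bar X^*)^{-1}\bar X,$$

whose norm on continuous functions is at most $\Lambda=1+\gamma N^2(A+2)$.

Replace $k$ in (D1) by $\sum_{j\le M}(-\beta^2(s-s')^2)^j/j!$. For $M\ge2e\beta^2A^2$, the uniform error on $[0,A]^2$ is at most $2^{-M}$. If $2^{-M}\Lambda^2\le1/2$, a Neumann series shows that the new operator has an inverse of norm at most $2\Lambda$. Subtracting the two equations shows that the new solution is within $4\Lambda^32^{-M}$ of $\hat g$. Thus $M=O(\beta^2A^2+\ell)$ gives the required accuracy.

Each component of the new solution is a polynomial of degree at most $2M$. Its coefficients solve a non-singular rational linear system of order $U(2M+1)$. The entries come from evaluating polynomials at rational points and integrating them over rational intervals. They are explicit sums of products of rationals, of total size $\mathrm{poly}(\ell,M)$.

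Iterated sums, iterated products and determinants over the rationals are computable in uniform NC (Borodin et al., 1983). The system can therefore be solved in time $\mathrm{poly}(\ell,M)$, or in space $\mathrm{poly}(\ell,\log M)$. Since $\log M=O(\ell)$, both claims follow. ∎

## E Proof of Proposition 6

The problem $r$-Sum gives $r$ lists of $n$ integers in $[0,\tau]$. It asks whether one can choose an integer from each list so that the total is $\tau$. Abboud et al. (2019) proved that, under SETH, for every $\varepsilon>0$ and $p$ there is an $r$ for which $r$-Sum cannot be solved in time $O(n^p\tau^{1-\varepsilon})$.

Fix $r$, and put $q=r\tau+1$ and $Q=(r+1)^r$. To an integer $y$ in list $j$, assign the step

$$a(j,y)=y+q\bigl((r+1)^{j-1}+Q\bigr).$$

Define

$$x=\tau+q\Bigl(\sum_{j=1}^r(r+1)^{j-1}+rQ\Bigr),\qquad D=x+1,\qquad\phi=1+\sum_{j,y}z^{a(j,y)} .$$

Since $x<q(r+1)Q$, any sum of steps that is at most $x$ has at most $r$ terms. No carries occur in such a sum. It therefore equals $x$ exactly when it uses one step from each list and the corresponding integers total $\tau$.

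The matrix $B_\phi$ is lower triangular with unit diagonal, and $(B_\phi-I)^{r+1}=0$. Hence $(\phi,D,N^r)$ is admissible. Since $(1-z)u\equiv1/\phi\pmod{z^D}$,

$$u_x-u_{x-1}=(-1)^r\,r!\cdot\#\{\text{solutions}\}.$$

Apply Proposition 3 with $R^2=O(\log(n\tau))$. Then $\beta=O(\tau\sqrt{\log(n\tau)})$ and $\ell=O(n\log(n\tau))$, and $O(\log(n\tau))$ calls to Eval with $b=7$ decide whether a solution exists.

An algorithm with the running time in Proposition 6 would thus solve $r$-Sum in time $O(n^{p'}\tau^{1-\varepsilon/2})$ for every fixed $r$, with $p'$ independent of $r$. This contradicts SETH. ∎
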